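\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\title[Complexity of Exterior Point Methods]{Oracle Complexity of Exterior Point Methods with a Bounded Scaling Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately a convex program with $m$ constraints can be solved by $N$ exact minimizations of Polyak's exterior distance function, when the scaling parameter may not exceed a given $k\ge1$. The solution set is bounded, the constraints are normalized at a known Slater point, and the error is measured relative to that point. Methods are deterministic and see only minimizers and function values.

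Let $\ln m\le N\le m/24$ and fix $\delta>0$. The best worst-case error is of order $\ln m/(kN)$ for $N\le m^{1/2-\delta}$, and of order $m/(kN^3)$ for $N\ge\sqrt m$. Between these ranges we determine it within a factor $O(\ln m)$.

In the first range the classical multiplier update is optimal: no other choice of multipliers or centers gains more than a constant factor. In the second range it is not optimal, and a new method with a fixed center and a fixed $k$ attains the cubic rate. The same orders hold for deterministic first-order minimization, over a simplex, of convex functions that are smooth relative to the entropy.
\end{abstract}
\maketitle

\section{Introduction}

Huard's method of centers \cite{Huard} and the classical barrier methods minimize functions that become singular at the solution. R.~Polyak's modified barrier function \cite{P92} removes the singularity. Its scaling parameter $k$ can stay fixed, and the work of approaching the solution passes to the Lagrange multipliers. The exponential multiplier method \cite{TB} and the other nonlinear rescaling (NR) methods \cite{PT} are built on the same idea.

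The exterior distance function (EDF) of \cite{P17} joins the two constructions. Besides $k$ and the multipliers, it depends on an interior point called the center. It is shown in \cite{P17} that the corresponding exterior point method (EPM) converges in value for every fixed center and every fixed $k$. That paper also suggests that moving the center can speed up the method.

Without regularity assumptions, the known global estimates for methods of this kind are of order $1/(kN)$ after $N$ minimizations (see \cite{PT}, \cite{YH}). For the quadratic augmented Lagrangian, G\"uler's method \cite{Guler} improves the dual rate to $1/N^2$. Its Bregman analogues \cite{HRX}, \cite{YH} reach $1/N^2$ under a triangle scaling condition, which the Kullback--Leibler divergence does not satisfy uniformly.

This leaves a basic question. \emph{If the scaling parameter has to stay bounded, how much can be gained by the best possible choice of multipliers and centers?}

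The center gives this question a form that does not depend on the data. We normalize the constraints at the initial center $y$, require a feasible answer $x$, and measure its error by $(f(x)-f^*)/(f(y)-f^*)$. Let $\mathcal E(N,m,k)$ be the least error that a deterministic method can guarantee, on all convex problems with $m$ constraints and a nonempty bounded solution set, after $N$ exact EDF minimizations. The method sees minimizers and function values, but not derivatives. We prove that for $k\ge1$ and $m\ge24N$
\begin{equation}\label{main}
\frac{c}{k}\min\Big\{1,\frac1N\ln\Big(1+\frac m{N^2}\Big)\Big\}
\le\mathcal E(N,m,k)\le
\frac{C}{k}\min\Big\{1,\frac{\ln m}{N},\frac m{N^3}\Big\},
\end{equation}
where $c$ and $C$ are positive absolute constants.

So the answer changes at $N\approx\sqrt m$. For $N\le m^{1/2-\delta}$ the EPM, followed by one averaging and one radial step, is optimal within a factor $O(1/\delta)$. Neither extrapolation of the multipliers nor a change of the center improves the order. The lower bound remains true if the exponential, hyperbolic or log-sigmoid transformation replaces the logarithm.

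For $N\ge\sqrt m$ the optimal order is $m/(kN^3)$, whereas the worst-case error of the EPM remains of order $\ln m/(kN)$. The method that attains the cubic rate is a method of centers in the dual space. It keeps the multipliers away from the boundary of the orthant, while the primal points may be infeasible. We count EDF minimizations only. The auxiliary work includes finding centroids of explicit log-concave densities on $\RR^m$, and we make no claim about its practical cost.

The results also concern a question on Bregman gradient methods. Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} showed that relatively smooth minimization cannot be accelerated in general. Their kernel is built together with the hard problem, which left open the case of a given kernel such as the entropy. For the entropy, Aguirre and Ostrovskii \cite{AO} obtained a lower bound of order $1/N$ in dimension $m=\Omega(N^2)$. Logarithmic barrier kernels are studied in \cite{DMT}. In Section~\ref{sec:entropy} we obtain the factor $\ln m$ in the lower bound and the order $m/N^3$ beyond $N=\sqrt m$.

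Several tools are borrowed. The relative error and the radial step are as in \cite{Ren}. Section~\ref{sec:cg} combines the center of gravity method (see \cite{NY}), a step of Monteiro--Svaiter type \cite{MS}, and accuracy certificates \cite{NOR}. Its setting, an $\ell_1$-ball with Euclidean regularity, is that of Guzm\'an's problem \cite{Guz}. For recent progress on that problem see \cite{MBGM}; we claim no priority for the rates in that setting. The lower bound uses a resisting oracle \cite{NY}. An earlier lower bound with a factor $\ln m$, for methods that minimize the ordinary Lagrangian, is due to Klein and Young \cite{KY}. The preprints \cite{AO} and \cite{MBGM} are cited from memory, and no proof below depends on them.

\section{Problem formulation and basic assumptions}\label{sec:problem}

Let $f:\RR^n\to\RR$ be convex and $c_1,\dots,c_m:\RR^n\to\RR$ be concave. No smoothness is required. The problem is
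\begin{equation}\label{P}
f^*=\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\}.
\end{equation}
Our assumptions are the following.
\begin{enumerate}
\item[A.] The set of solutions of \eqref{P} is nonempty and bounded.
\item[B.] A point $y$ is given with $f(y)>f^*$ and $c_i(y)=1$, $i=1,\dots,m$.
\end{enumerate}
Any nonoptimal Slater point satisfies B after $c_i$ is divided by $c_i(y)$. Some normalization is necessary, because multiplying the constraints by a constant has the same effect as changing $k$.

Put $\Delta(x)=f(y)-f(x)$ and $\Delta^*=f(y)-f^*$. The error of a feasible point is
$$\err(x)=\frac{f(x)-f^*}{f(y)-f^*}=1-\frac{\Delta(x)}{\Delta^*},$$
and $\err(x)=\infty$ if $x$ is infeasible.

For $\la\in\RR^m_{++}$ and $k>0$ the EDF with center $y$ is
\begin{equation}\label{EDF}
\mathcal L_y(x,\la,k)=-\ln(f(y)-f(x))-k^{-1}\sum_{i=1}^m\la_i\ln(1+kc_i(x)),
\end{equation}
with the value $+\infty$ where a logarithm is undefined. By A, the closed convex set $\{f\le f(y),\ c_i\ge-1/k\ \forall i\}$ has no recession direction, so it is compact. Hence \eqref{EDF} attains its minimum in $x$.

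A \emph{step} consists of choosing multipliers $\la\in\RR^m_{++}$, a scaling parameter $\kappa\in(0,k]$ and a center $y'$ with $f(y')>f^*$, and receiving a minimizer of $\mathcal L_{y'}(\cdot,\la,\kappa)$. The constraints are not normalized again when the center changes.

A \emph{method} is a deterministic rule that makes at most $N$ steps and then outputs a point of $\RR^n$. It may evaluate $f$ and $c=(c_1,\dots,c_m)$ free of charge on the convex hull of $y$ and the points received so far. It has no other access to the problem, and its other computations are not restricted. In particular, it may choose centers by line searches as in \cite[Section 8]{P17}. We define
$$\mathcal E(N,m,k)=\inf_{\text{methods}}\ \sup\ \err(\text{output}).$$
The supremum is over all $n$, all problems satisfying A and B, and all choices of the minimizers.

We write $\|\cdot\|$ for the Euclidean norm, $\one=(1,\dots,1)$, and
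$$S=\{\la\in\RR^m_+:\|\la\|_1\le1\},\qquad S_{++}=S\cap\RR^m_{++}.$$
In estimates, $C$ and $c$ denote positive absolute constants that may change from line to line.

We shall need the following form of Gr\"unbaum's inequality (see \cite[Lemma 5.12]{LV}).

\begin{lemma}[Gr\"unbaum]\label{grunbaum}
A closed half-space that contains the centroid of a log-concave probability density on $\RR^m$ has probability at least $1/e$.
\end{lemma}

\section{Classical Exterior Point Method}

In this section the center $y$ and the parameter $k$ are fixed. Let $\hat x$ minimize $\mathcal L_y(\cdot,\la,k)$, and put
\begin{equation}\label{update}
\hat\la_i=\frac{\la_i}{1+kc_i(\hat x)},\quad i=1,\dots,m.
\end{equation}
The EPM repeats the map $\la\mapsto\hat\la$. We denote its iterates by $(x_s,\la_s)$, $s\ge1$. From \eqref{update} we have
\begin{equation}\label{mass}
\ip{\hat\la}{c(\hat x)}=k^{-1}(\|\la\|_1-\|\hat\la\|_1).
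\end{equation}

\begin{lemma}\label{step}
If $\Delta(x)>0$, then
\begin{equation}\label{opt}
\ln\Delta(x)+\ip{\hat\la}{c(x)}\le\ln\Delta(\hat x)+\ip{\hat\la}{c(\hat x)}.
\end{equation}
If $\la\in S_{++}$, then $\hat\la\in S_{++}$.
\end{lemma}

\begin{proof}
Take any $x\in\RR^n$. Since $\Delta$ and $c_i$ are concave, the function
$$\ln\big((1-t)\Delta(\hat x)+t\Delta(x)\big)+k^{-1}\sum_i\la_i\ln\big(1+k(1-t)c_i(\hat x)+ktc_i(x)\big)$$
is at most $-\mathcal L_y(\hat x+t(x-\hat x),\la,k)$ for small $t\ge0$. So it is largest at $t=0$, and its derivative there is nonpositive:
$$\Delta(x)/\Delta(\hat x)-1+\ip{\hat\la}{c(x)-c(\hat x)}\le0.$$
The inequality $\ln r\le r-1$ now gives \eqref{opt}. For $x=y$ we obtain $\|\hat\la\|_1\le1+\ip{\hat\la}{c(\hat x)}$. By \eqref{mass} this means $(k+1)\|\hat\la\|_1\le k+\|\la\|_1$.
\end{proof}

The center also turns exterior points into feasible ones.

\begin{lemma}\label{recovery}
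Let $\Delta(x_s)>0$ for $s=1,\dots,N$, and let
\begin{equation}\label{ell}
\ell=\min_{p\in S}\ \max_{1\le s\le N}\{\ln\Delta(x_s)+\ip{p}{c(x_s)}\}.
\end{equation}
Then $\ell\le\ln\Delta^*$, and without further steps one can find a feasible point $x\in\conv\{y,x_1,\dots,x_N\}$ with $\err(x)\le\ln\Delta^*-\ell$.
\end{lemma}

\begin{proof}
Linear programming duality gives convex weights $\alpha_s$ such that
$$\sum_s\alpha_s\big(\ln\Delta(x_s)+\ip p{c(x_s)}\big)\ge\ell\quad\forall p\in S.$$
Let $\bar x=\sum\alpha_sx_s$ and $\nu=\max\{0,-\min_ic_i(\bar x)\}$. By concavity, $\ln\Delta(\bar x)-\nu\ge\ell$.

For $x=y+(\bar x-y)/(1+\nu)$ we have $c_i(x)\ge(\nu+c_i(\bar x))/(1+\nu)\ge0$ and $\Delta(x)\ge\Delta(\bar x)/(1+\nu)$. Therefore $\ln\Delta^*\ge\ln\Delta(x)\ge\ell$, and $\err(x)\le\ln(\Delta^*/\Delta(x))\le\ln\Delta^*-\ell$.
\end{proof}

The next theorem is the usual ergodic estimate, written in a form that contains no constants of the problem.

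\begin{theorem}\label{EPM}
Let A and B hold. After $N$ steps of the EPM from $\la_0=\one/m$, the point $x$ of Lemma \ref{recovery} satisfies
$$\err(x)\le\frac1k\min\Big\{2,\frac{1+\ln m}{N}\Big\}.$$
\end{theorem}

\begin{proof}
All $\la_s$ belong to $S_{++}$. Apply \eqref{opt} to a solution of \eqref{P} and use \eqref{mass}:
$$\ln\Delta^*-\ln\Delta(x_s)\le k^{-1}(\|\la_{s-1}\|_1-\|\la_s\|_1).$$
Thus $\sum_{s\le N}\ln\Delta(x_s)\ge N\ln\Delta^*-1/k$. Also
$$k\sum_{s\le N}c_i(x_s)\ge\sum_{s\le N}\ln(1+kc_i(x_s))=\ln\frac{\la_{0,i}}{\la_{N,i}}\ge-\ln m.$$
Replacing the maximum in \eqref{ell} by the average, we get $\ell\ge\ln\Delta^*-(1+\ln m)/(kN)$. The term $s=1$ alone gives $\ell\ge\ln\Delta^*-2/k$, because $c_i(x_1)>-1/k$.
\end{proof}

\section{Centers of gravity in the dual space}\label{sec:cg}

This section describes the procedure that will choose the multipliers. It uses a center of gravity method in which the volume is replaced by a Laplace measure, and a cut damps the measure instead of removing a half-space.

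Fix $\gamma>0$, put $\sigma=\gamma/8$, and let
$$\pi_0(\xi)=(2\sigma)^{-m}\exp(-\|\xi\|_1/\sigma),\quad\xi\in\RR^m.$$
Given $\pi_{t-1}$, let $\zeta_t$ be the centroid of $\pi_{t-1}/\int\pi_{t-1}$. A \emph{cut} with a unit normal $n_t$ replaces $\pi_{t-1}$ by
\begin{equation}\label{cut}
\pi_t(\xi)=\pi_{t-1}(\xi)\exp\big(-(1+\gamma^{-1}\ip{n_t}{\xi-\zeta_t})_+\big).
\end{equation}
All these functions are positive, log-concave and bounded by $\pi_0$.

\begin{lemma}\label{cuts}
If a point $q$ satisfies $\ip{n_t}{\zeta_t-q}\ge\gamma$ for $t=1,\dots,T$, then $T\le64\|q\|_1/\gamma$.
\end{lemma}

\begin{proof}
Let $Z_t=\int\pi_t$. The exponential factor in \eqref{cut} is at most $1$ everywhere, and at most $1/e$ on the half-space $\ip{n_t}{\xi-\zeta_t}\ge0$. By Lemma \ref{grunbaum},
$$Z_t\le\big(1-e^{-1}(1-e^{-1})\big)Z_{t-1}\le e^{-1/4}Z_{t-1}.$$
Hence $Z_T\le e^{-T/4}$.

On the other hand, the assumption on $q$ gives
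$$\pi_T(q+\xi)\ge e^{-\|q\|_1/\sigma}\,\pi_0(\xi)\exp\Big(-\gamma^{-1}\sum_{t\le T}\ip{n_t}{\xi}_+\Big).$$
Under $\pi_0$ the variable $\ip{n_t}{\xi}$ is symmetric with variance $2\sigma^2$, so the mean of its positive part is at most $\sigma$. Jensen's inequality yields $Z_T\ge\exp(-8\|q\|_1/\gamma-T/8)$. Comparing the two estimates proves the lemma.
\end{proof}

Now let $Q\subset\{q\in\RR^m:\|q\|_1\le R\}$ be a known compact convex set, with Euclidean projection $P_Q$. Let $H$ be convex and differentiable near $Q$, with a $1$-Lipschitz gradient on $Q$. Given $z_0\in Q$ and $0<\eps\le R^2$, put
$$\theta=(\eps/R^2)^{1/3},\qquad\gamma=\sqrt{\eps/(8\theta)}.$$
Start with $\bar z=z_0$ and the density $\pi_0$. Repeat the following operations until more than $64R/\gamma$ cuts have been made.
\begin{enumerate}
\item[1.] Find the current centroid $\zeta$ and $z=P_Q(\zeta)$. If $\|\zeta-z\|\ge\gamma$, cut with the normal $(\zeta-z)/\|\zeta-z\|$ and begin a new round.
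\item[2.] Otherwise compute
\begin{gather*}
v=(1-\theta)\bar z+\theta z,\qquad u=P_Q\big(v-\tfrac12\nabla H(v)\big),\\
h=2(v-u)+\nabla H(u)-\nabla H(v).
\end{gather*}
Record $u$. If $h=0$, stop.
\item[3.] If $H(u)\le H(\bar z)-\theta\eps/2$, set $\bar z:=u$. Otherwise cut with the normal $h/\|h\|$.
\end{enumerate}

\begin{proposition}\label{certificate}
Let $\Gamma=H(z_0)-\min_QH$. Then:
\begin{enumerate}
\item[1)] the procedure stops after at most $C(1+\Gamma/\eps)(R^2/\eps)^{1/3}$ evaluations of $(H,\nabla H)$, all at points of $Q$;
\item[2)] for the recorded points $u_j$ one can find, without further evaluations, convex weights $\alpha_j$ such that
\begin{equation}\label{cert}
\sum_j\alpha_j\ip{\nabla H(u_j)}{u_j-q}\le\eps\quad\forall q\in Q.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1) The point $\bar z$ changes at most $2\Gamma/(\theta\eps)$ times. The number of cuts is at most $1+64R/\gamma=1+64\sqrt8/\theta$. Each round needs at most two evaluations.

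2) The vector $h-\nabla H(u)$ is an outer normal to $Q$ at $u$. Therefore
\begin{equation}\label{normal}
\ip h{u-q}\ge\ip{\nabla H(u)}{u-q}\ge H(u)-H(q)\quad\forall q\in Q.
\end{equation}
Also $\|h-2(v-u)\|\le\|v-u\|$. Squaring this gives
\begin{equation}\label{hh}
\ip h{v-u}\ge\|h\|^2/4.
\end{equation}

Suppose that some $q\in Q$ satisfies $\ip{\nabla H(u_j)}{u_j-q}>\eps$ for all recorded points. Then $h$ never vanishes, by \eqref{normal}. We claim that every cut satisfies the assumption of Lemma \ref{cuts} for this $q$.

For a cut in operation 1 this follows from $\ip{\zeta-z}{z-q}\ge0$.

For a cut in operation 3, inequality \eqref{normal} gives $\ip h{\bar z-u}\le H(\bar z)-H(u)<\theta\eps/2$. Since $v-u=(1-\theta)(\bar z-u)+\theta(z-u)$, it follows from \eqref{hh} that
$$\ip h{z-u}\ge\frac{\|h\|^2}{4\theta}-\frac\eps2.$$
Adding $\ip h{u-q}>\eps$, we obtain
$$\ip h{z-q}\ge\frac{\|h\|^2}{4\theta}+\frac\eps2\ge2\gamma\|h\|.$$
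As $\|\zeta-z\|<\gamma$, we have $\ip h{\zeta-q}\ge\gamma\|h\|$, and the claim is proved.

Lemma \ref{cuts} then bounds the number of cuts by $64R/\gamma$, which contradicts the stopping rule. Hence at least one point is recorded, and
$$\max_{q\in Q}\min_j\ip{\nabla H(u_j)}{u_j-q}\le\eps.$$
The minimax theorem gives \eqref{cert}.
\end{proof}

\section{Accelerated Exterior Point Method}

Again $y$ and $k$ are fixed. Consider the function
\begin{equation}\label{G}
G(\la)=-\min_x\mathcal L_y(x,\la,k),\quad\la\in\RR^m_{++},
\end{equation}
and the divergence $\KL(\la',\la)=\sum_i(\la'_i\ln(\la'_i/\la_i)-\la'_i+\la_i)$.

\begin{lemma}\label{Glemma}
The function $G$ is convex and differentiable, $G\ge\ln\Delta^*$, and
\begin{equation}\label{smooth}
G(\la')\le G(\la)+\ip{\nabla G(\la)}{\la'-\la}+k^{-1}\KL(\la',\la)\quad\forall\la,\la'\in\RR^m_{++}.
\end{equation}
A minimizer $\hat x$ in \eqref{G} gives $\nabla_iG(\la)=k^{-1}\ln(1+kc_i(\hat x))$, and
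\begin{equation}\label{tangent}
G(\la)+\ip{\nabla G(\la)}{p-\la}\le\ln\Delta(\hat x)+\ip p{c(\hat x)}\quad\forall p\in\RR^m_+.
\end{equation}
\end{lemma}

\begin{proof}
The function $G$ is a maximum of affine functions of $\la$, and the vector $g$ with $g_i=k^{-1}\ln(1+kc_i(\hat x))$ is a subgradient. Substituting a solution of \eqref{P} into \eqref{G} gives $G\ge\ln\Delta^*$.

Let $x$ be in the domain of the EDF and $r_i=1+kc_i(x)$. Inequality \eqref{opt} can be written as
$$\ln\Delta(x)\le\ln\Delta(\hat x)+k^{-1}\sum_i(\la_i-\hat\la_ir_i).$$
Add $k^{-1}\sum\la'_i\ln r_i$ to both sides and use $\la'_i\ln r_i-\hat\la_ir_i\le\la'_i\ln(\la'_i/\hat\la_i)-\la'_i$. Maximizing in $x$, we get
$$G(\la')\le\ln\Delta(\hat x)+\ip{\la'}g+k^{-1}\KL(\la',\la).$$
Since $G(\la)=\ln\Delta(\hat x)+\ip\la g$, this proves both differentiability and \eqref{smooth}. Finally, \eqref{tangent} follows from $g\le c(\hat x)$.
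\end{proof}

Thus one step evaluates $G$ and $\nabla G$. The curvature allowed by \eqref{smooth} is unbounded near the boundary of $\RR^m_+$, so Proposition \ref{certificate} cannot be applied on all of $S$. We apply it in stages. Each stage keeps the multipliers above a fixed fraction of a dual center $w$, and produces the center for the next stage.

Let $G$ be any convex differentiable function on $\RR^m_{++}$ satisfying \eqref{smooth}. For $w\in S_{++}$ and $\mu>0$ put
\begin{gather*}
H(\la)=G(\la)-\frac\mu m\sum_i\ln\la_i,\qquad d_i=\frac7{kw_i}+\frac{49\mu}{mw_i^2},\\
Q=\Big\{\tfrac16w+\tfrac56q:\ q\in S,\ \sum_i q_i/w_i\le4m\Big\}.
\end{gather*}
Then $w\in Q\subset S_{++}$.

By \eqref{smooth}, the function $k^{-1}\sum\la_i\ln\la_i-G(\la)$ is convex. Hence both $H$ and $\frac12\sum d_i\la_i^2-H$ are convex on the open convex set $\{\la>w/7\}\supset Q$. In the coordinates $z_i=\sqrt{d_i}\,(\la_i-w_i/6)$ the gradient of $H$ is therefore $1$-Lipschitz on $Q$ (after mollification, the Hessian lies between $0$ and $I$).

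For the vectors $q$ in the definition of $Q$, the Cauchy--Schwarz inequality gives $\sum q_i/\sqrt{w_i}\le\sqrt{4m}$. So on $Q$
\begin{equation}\label{R}
\|z\|_1\le\sqrt{\frac7k}\sum_i\frac{q_i}{\sqrt{w_i}}+7\sqrt{\frac\mu m}\sum_i\frac{q_i}{w_i}\le\sqrt{\frac{28m}k}+28\sqrt{\mu m}=:R.
\end{equation}

A \emph{stage} runs the procedure of Section \ref{sec:cg} in these coordinates, from the point $w$ and with $\eps=\mu$. It returns
$$T_\mu(w)=\sum_j\alpha_ju_j\in S_{++},$$
where the $u_j$ are written in the original coordinates. Inequality \eqref{cert} is unaffected by the change of coordinates. A stage always terminates.

\begin{lemma}\label{stage}
Let $p\in S$ and $\ell\le\inf_{S_{++}}G$ satisfy
\begin{equation}\label{below}
G(u)+\ip{\nabla G(u)}{p-u}\le\ell
\end{equation}
at all points $u$ recorded in the stage. For $\nu>0$ put
$$E_\nu(\la)=G(\la)-\ell+\frac\nu m\sum_i\frac{p_i}{\la_i}.$$
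If $E_{2\mu}(w)\le8\mu$, then:
\begin{enumerate}
\item[1)] the stage makes at most $Cm^{1/3}(1+(k\mu)^{-1})^{1/3}$ evaluations;
\item[2)] $E_\mu(T_\mu(w))\le4\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumption gives $G(w)-\ell\le8\mu$ and $\sum p_i/w_i\le4m$.

1) For $\la\in Q$ we have $m^{-1}\sum\ln(\la_i/w_i)\le\ln(m^{-1}\sum\la_i/w_i)\le\ln4$. Hence $H(w)-\min_QH\le(8+\ln4)\mu$. The bound follows from Proposition \ref{certificate} and \eqref{R}.

2) The point $p'=\frac16w+\frac56p$ belongs to $Q$. For a recorded point $u$, convexity and \eqref{below} give
$$G(u)+\ip{\nabla G(u)}{p'-u}\le\tfrac16G(w)+\tfrac56\ell\le\ell+\tfrac43\mu.$$
Using $p'\ge\frac56p$ and $G(u)\ge\ell$, we obtain
$$\ip{\nabla H(u)}{u-p'}\ge G(u)-\ell-\frac43\mu-\mu+\frac\mu m\sum_i\frac{p'_i}{u_i}\ge\frac56E_\mu(u)-\frac73\mu.$$
Now \eqref{cert} at $q=p'$ gives $\sum\alpha_jE_\mu(u_j)\le4\mu$. It remains to note that $E_\mu$ is convex.
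\end{proof}

The accelerated EPM with $J\ge0$ stages is as follows.
\begin{enumerate}
\item[1.] Make one EPM step from $\la_0=\one/m$. Set $w^0=\la_1$ and $\mu_0=1/k$.
\item[2.] For $j=1,\dots,J$ set $\mu_j=\mu_{j-1}/2$ and $w^j=T_{\mu_j}(w^{j-1})$, with $G$ given by \eqref{G}.
\item[3.] Apply Lemma \ref{recovery} to all the minimizers received, and output the resulting point $x$.
\end{enumerate}
The numbers $\mu_j$ affect only the choice of multipliers. Every minimization is of the EDF with the same $y$ and the same $k$.

\begin{theorem}\label{AEPM}
Let A and B hold and $k>0$. Then:
\begin{enumerate}
\item[1)] the accelerated EPM makes at most $C_0(2^Jm)^{1/3}$ steps, where $C_0$ is an absolute constant, and $\err(x)\le4\cdot2^{-J}/k$;
\item[2)] $\mathcal E(N,m,k)\le Cm/(kN^3)$ for all $N,m\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The run is finite. Define $\ell$ by \eqref{ell}, using all minimizers of the whole run, and let $p$ attain the minimum there. By Lemmas \ref{recovery} and \ref{Glemma}, we have $\ell\le\ln\Delta^*\le G$. By \eqref{tangent}, inequality \eqref{below} holds in every stage.

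From \eqref{opt}, \eqref{mass} and $k^{-1}\ln(1+kt)\le t$ we get
$$G(w^0)\le\ln\Delta(x_1)+\ip{\la_1}{c(x_1)}\le\ln\Delta(x_1)+1/k.$$
Since $1/(mw_i^0)=1+kc_i(x_1)$, we also have
$$\frac1{km}\sum_i\frac{p_i}{w^0_i}\le\frac1k+\ip p{c(x_1)}.$$
Together with $\ln\Delta(x_1)+\ip p{c(x_1)}\le\ell$, these give $E_{\mu_0}(w^0)\le2\mu_0$.

By Lemma \ref{stage} and induction, $E_{\mu_j}(w^j)\le4\mu_j$, and stage $j$ makes at most $C(2^jm)^{1/3}$ steps. Summing over $j$ bounds the number of steps. Finally,
$$\err(x)\le\ln\Delta^*-\ell\le G(w^J)-\ell\le4\mu_J.$$

2) Take the largest $J\ge0$ with $C_0(2^Jm)^{1/3}\le N$. If there is none, then $m/N^3>C_0^{-3}$, and the bound $2/k$ of Theorem \ref{EPM} is enough.
\end{proof}

\section{Lower bound for the convergence rate}

We prove the lower bound for a wider class of steps. An \emph{NR step} returns a minimizer of
\begin{equation}\label{NR}
\chi(f(x))-\kappa^{-1}\sum_i\la_i\psi(\kappa c_i(x)),\qquad\la\in\RR^m_{++},\quad0<\kappa\le k.
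\end{equation}
Here $\chi(t)=t$, or $\chi(t)=-\ln(\tau-t)$ with any level $\tau>f^*$. The function $\psi:\RR\to[-\infty,\infty)$ is concave and nondecreasing. On $(-1/2,\infty)$ it is finite and differentiable, $\psi'>0$, and $\ln\psi'$ is $4$-Lipschitz. All of $\la,\kappa,\chi,\psi$ may change from step to step.

The transformations $\ln(1+t)$, $1-e^{-t}$, $t/(1+t)$ and $2\ln(2/(1+e^{-t}))$ satisfy these conditions.

The hard problems come from the following game. In round $t=1,\dots,N$:
\begin{enumerate}
\item[a)] the opponent names $w_t\in\RR^m_{++}$ with $\|w_t\|_1=1$;
\item[b)] we name $a_t=\delta_t\one+v_t$, where $\delta_t\ge0$ and $\|v_t\|_\infty\le1/16$;
\item[c)] the opponent names $b_t\in\conv\{0,v_1,\dots,v_t\}$ and a vector $p_t$ with
\begin{equation}\label{distort}
|p_{t,i}-w_{t,i}|\le5w_{t,i}|b_{t,i}|,\quad i=1,\dots,m.
\end{equation}
\end{enumerate}
The vectors $w_t$ and $p_t$ will be proportional to the multipliers before and after an NR update. Note that $\frac23w_t\le p_t\le\frac43w_t$. We set $a_{N+1}=0$.

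\begin{lemma}\label{game}
Let $m\ge24N$. We can play so that
\begin{equation}\label{hide}
\ip{p_t}{a_r}<\ip{p_t}{a_t},\quad1\le t<r\le N+1,
\end{equation}
and so that at the end there is $q\in\RR^m_+$ with $\|q\|_1=1$ and
\begin{equation}\label{sep}
\ip q{a_t}\le-\eta,\quad t=1,\dots,N,
\end{equation}
where $\eta\ge c\min\{1,N^{-1}\ln(1+m/N^2)\}$.
\end{lemma}

\begin{proof}
1) \emph{The case $m\ge40N^2$.} Put
$$L=\Big\lfloor\log_8\frac m{5N^2}\Big\rfloor\ge1,\qquad n_0=8^L,\qquad B=\lceil N/L\rceil,\qquad\Theta=\frac1{32B}.$$
Then $m\ge5NBn_0$. Divide the rounds into $B$ consecutive blocks of length $L$, the last one possibly shorter. At its start, block $j$ receives a set $I_j$ of $n_0$ indices, disjoint from the earlier sets, and a level $\theta_j$. In this block $\delta_t=\Theta-\theta_j$. We take $\theta_1=0$ and any $I_1$.

\emph{Inside a block.} We maintain a set $I$, initially $I_j$. In round $t$, let $I'$ consist of the $|I|/8$ indices of $I$ with the smallest weights $w_{t,i}$. Let $v_t$ equal $-1/16$ on $I'$, $1/16$ on $I\setminus I'$, and $0$ elsewhere. Then replace $I$ by $I'$.

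Write $p(I)=\sum_{i\in I}p_i$. We have $w_t(I\setminus I')\ge7w_t(I')$, so $p_t(I\setminus I')\ge\frac72p_t(I')$. Therefore
\begin{equation}\label{inblock}
\ip{p_t}{v_t}>p_t(I')/16>0.
\end{equation}
The later vectors $v_r$ of the same block are supported in $I'$. This proves \eqref{hide} for $r$ in the block of $t$.

\emph{Between blocks.} Let $\bar p_t=p_t/\|p_t\|_1$. We maintain numbers $\rho_i$, initially zero. After round $t$ of block $j$, set
$$\rho_i:=\max\{\rho_i,\ \theta_j+n_0\bar p_{t,i}/16\},\quad i=1,\dots,m.$$
After block $j<B$, let $\theta_{j+1}$ be the least number $\theta\ge\theta_j$ such that $\rho_i\le\theta$ for at least $m/2$ indices. Choose $I_{j+1}$ among these indices and outside the earlier sets. This is possible because $Bn_0\le m/5$.

To bound the levels, consider $\sum_i(\rho_i-\theta)_+$, where $\theta$ is the current level. This sum starts at zero and grows by at most $n_0/16$ in a round. It falls by at least $m(\theta_{j+1}-\theta_j)/2$ when the level is raised. Hence
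$$\theta_j\le\frac{Nn_0}{8m}\le\frac1{40B}<\Theta.$$
So $\delta_t>0$, and \eqref{inblock} gives \eqref{hide} for $r=N+1$.

Let $t$ be in block $j$ and $r$ in a block $j'>j$. By the choice of $I_{j'}$,
$$\ip{\bar p_t}{v_r}\le\frac{n_0}{16}\max_{i\in I_{j'}}\bar p_{t,i}\le\theta_{j'}-\theta_j=\delta_t-\delta_r.$$
With \eqref{inblock} this proves the remaining cases of \eqref{hide}.

Finally, take one index from the last set $I$ of each block, and let $q$ be uniform on these $B$ indices. Then $\ip q{v_t}=-1/(16B)$ for every $t$. So \eqref{sep} holds with
$$\eta=\frac1{32B}\ge\frac1{64}\min\Big\{1,\frac LN\Big\},$$
and $L\ge c\ln(1+m/N^2)$.

\smallskip
2) \emph{The case $24N\le m<40N^2$.} Put
$$d=\lfloor m/2\rfloor\ge12N,\qquad\alpha=\frac d{384N^2}<\frac1{16},\qquad\delta_t=(N+1-t)\frac{32\alpha^2}d.$$
We take $v_t=\alpha(g_t,-g_t)$ with unit vectors $g_t\in\RR^d$, adding a zero coordinate if $m$ is odd. For $p\in\RR^m$ let $\tilde p=(p_i-p_{d+i})_{i\le d}$, so that $\ip p{v_t}=\alpha\ip{\tilde p}{g_t}$.

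Along with $g_t$ we choose an index $i_t$ and a sign $s_t$. In round $t$, call an index $i\le d$ \emph{excluded} if at least one of the following holds:
$$i\in\{i_1,\dots,i_{t-1}\},\qquad w_{t,i}+w_{t,d+i}>\frac4d,\qquad\sum_{r<t}g_{r,i}^2>\frac{4N}d.$$
Each of the last two conditions holds for at most $d/4$ indices.

Let $V_t\subset\RR^d$ consist of the vectors that vanish at the excluded indices and are orthogonal to $\tilde w_t$ and to all $\tilde p_r$, $g_r$ with $r<t$. Then $\dim V_t\ge d/2-3N\ge d/4$. The orthogonal projector $P$ onto $V_t$ has trace at least $d/4$. So some coordinate vector $e_{i_t}$ satisfies $\|Pe_{i_t}\|\ge1/2$, and this index is not excluded. Put
$$h_t=(g_{1,i_t},\dots,g_{t-1,i_t},0,\dots,0)\in\RR^N,\qquad\text{so that }\|h_t\|^2\le4N/d.$$
Choose $s_t=\pm1$ with $s_t\ip{h_t}{\sum_{r<t}s_rh_r}\le0$, and let $g_t=s_tPe_{i_t}/\|Pe_{i_t}\|$. The vectors $g_t$ are orthonormal, and $s_tg_{t,i_t}\ge1/2$.

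We check \eqref{hide}. By construction $\ip{p_t}{v_r}=0$ for $t<r\le N$, and $\ip{w_t}{v_t}=0$. Write $b_t=\alpha(\beta,-\beta)$, where $\|\beta\|\le1$. From \eqref{distort},
$$|\ip{p_t}{v_t}|\le5\alpha^2\sum_{i\le d}(w_{t,i}+w_{t,d+i})|\beta_i||g_{t,i}|\le\frac{20\alpha^2}d.$$
Since $\|p_t\|_1\ge2/3$, for $t<r\le N+1$ we obtain
$$\ip{p_t}{a_t-a_r}\ge\Big(\frac{64}3-20\Big)\frac{\alpha^2}d>0.$$

It remains to find $q$. Let $\bar h=\sum_rs_rh_r$. By the choice of signs, $\|\bar h\|^2\le\sum\|h_r\|^2\le4N^2/d$. Define
$$u=\sum_{r=1}^Ns_re_{i_r}-\sum_{t=1}^N\bar h_tg_t.$$
We have $g_{t,i_r}=0$ for $r<t$, and $\sum_{r>t}s_rg_{t,i_r}=\bar h_t$. Consequently
$$\ip u{g_t}=s_tg_{t,i_t}\ge\frac12,\qquad\|u\|_1\le N+\sqrt d\,\|\bar h\|\le3N.$$
Let $q=((-u)_+,u_+)/\|u\|_1$, again with a zero coordinate added if $m$ is odd. Then $\tilde q=-u/\|u\|_1$, and
$$\ip q{a_t}\le\frac{32N\alpha^2}d-\frac\alpha{6N}=-\frac\alpha{12N}.$$
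Thus $\eta=d/(4608N^3)\ge cN^{-1}\ln(1+m/N^2)$.
\end{proof}

\begin{theorem}\label{lower}
Let $k\ge1$ and $m\ge24N$. For every method that makes at most $N$ NR steps, even one that knows $f^*$, there are a problem in $\RR^{N+1}$ satisfying A and B and a choice of minimizers for which the output $x$ satisfies
$$\err(x)\ge\frac ck\min\Big\{1,\frac1N\ln\Big(1+\frac m{N^2}\Big)\Big\}.$$
\end{theorem}

\begin{proof}
We may assume that exactly $N$ steps are made. The problem is determined by vectors $a_1,\dots,a_N$ from the game and a sign $\omega=\pm1$. For $x\in\RR^{N+1}$, let $\xi_1,\dots,\xi_N$ be its first $N$ coordinates, and let $\xi_{N+1}$ be its last coordinate multiplied by $\omega$. Put
$$\sigma(x)=\sum_{t=1}^{N+1}\xi_t,\qquad X=\{x:\xi\ge0,\ \sigma(x)\le1\},\qquad y=0,$$
and define
\begin{align*}
f(x)&=-\sigma(x)+M\dist(x,X),\\
c(x)&=(1-\sigma(x))\one+k^{-1}\sum_{t=1}^N\xi_ta_t-M\dist(x,X)\one.
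\end{align*}
The constant $M$ is chosen at the end, larger than the Lipschitz constants of all the affine parts. Then projecting a point $x\notin X$ onto $X$ strictly decreases $f$ and increases every $c_i$.

The vertex $\xi_{N+1}=1$ is feasible, so $f^*=-1$. All solutions lie in $X$. Thus A and B hold, and $\err(x)=1+f(x)$ for feasible $x$.

\emph{The answers.} Let $X_t=\conv\{0,e_1,\dots,e_t\}$. When the method chooses $\la,\kappa,\chi,\psi$ at step $t$, give $w_t=\la/\|\la\|_1$ to the strategy of Lemma \ref{game} and obtain $a_t$. Return a minimizer $x_t$ of \eqref{NR} over $X_t$. It exists because the function is lower semicontinuous on $X_t$ and finite at $e_t$. This point, and all values available to the method, depend only on $a_1,\dots,a_t$.

Since $\kappa\le k$, we can write $\kappa c(x_t)=\nu\one+b_t$ with $\nu\ge0$ and $b_t\in\conv\{0,v_1,\dots,v_t\}$. Put
$$p_{t,i}=w_{t,i}\,\psi'(\nu+b_{t,i})/\psi'(\nu).$$
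Then $|\ln(p_{t,i}/w_{t,i})|\le4|b_{t,i}|\le1/4$, which implies \eqref{distort}. So this is a legal move of the opponent.

\emph{The answers are correct for the final problem.} The vector $\hat\la=(\la_i\psi'(\kappa c_i(x_t)))_{i}$ is a positive multiple of $p_t$. On $X$ the distance terms vanish. With these terms omitted, the partial derivative of \eqref{NR} in $\xi_r$ at $x_t$ is
$$-\chi'(f(x_t))+\|\hat\la\|_1-k^{-1}\ip{\hat\la}{a_r},\quad r=1,\dots,N+1.$$
The derivative from $x_t$ towards any vertex of $X_t$ is nonnegative. By \eqref{hide}, the derivative towards any other vertex of $X$ is at least the derivative towards $e_t$. By convexity, $x_t$ minimizes \eqref{NR} over $X$, and hence over $\RR^{N+1}$. This holds for both signs $\omega$.

\emph{The output.} Once the output $x$ is known, choose $\omega$ so that its coordinate $\xi_{N+1}$ is nonpositive. Suppose that $x$ is feasible. Its projection $x'$ onto $X$ lies in $X_N$, is feasible, and has $f(x')\le f(x)$. By \eqref{sep},
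$$0\le\ip q{c(x')}\le1-\sigma(x')-\sigma(x')\eta/k.$$
Since $\eta\le1/16$ and $k\ge1$, we conclude that
\begin{equation}\label{final}
\err(x)\ge1-\sigma(x')\ge\frac\eta{k+\eta}\ge\frac\eta{2k}.
\end{equation}
The bound on $\eta$ in Lemma \ref{game} finishes the proof.
\end{proof}

Theorems \ref{EPM}, \ref{AEPM} and \ref{lower} together give the main result.

\begin{corollary}\label{maincor}
Let $k\ge1$ and $m\ge24N$. Then \eqref{main} holds. In particular:
\begin{enumerate}
\item[1)] if $\delta>0$ and $\ln m\le N\le m^{1/2-\delta}$, then
$$c\delta\,\frac{\ln m}{kN}\le\mathcal E(N,m,k)\le C\,\frac{\ln m}{kN};$$
\item[2)] if $N\ge\sqrt m$, then
$$c\,\frac m{kN^3}\le\mathcal E(N,m,k)\le C\,\frac m{kN^3}.$$
\end{enumerate}
\end{corollary}

The classical update does not share the improvement in item 2).

\begin{proposition}
Let $k\ge1$, $m\ge3$ and $N\ge1$. Every method whose steps are the first $N$ steps of the EPM from $\la_0=\one/m$ has worst-case error at least $\alpha/(2k)$, where $\alpha=\min\{1/16,\ \ln(m-1)/(3N)\}$.
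\end{proposition}

\begin{proof}
Use the problem from the proof of Theorem \ref{lower}, with all $a_t$, $t\le N$, equal to $a=\alpha(-1,1,\dots,1)$. The last $m-1$ multipliers remain equal. In one step the ratio of the first multiplier to the second grows by a factor of at most $(1+\alpha)/(1-\alpha)\le e^{3\alpha}$. So this ratio is at most $m-1$ for $t\le N$, and $\ip{\la_t}a\ge0$.

Thus \eqref{hide} holds with weak inequalities, which is all that the proof of Theorem \ref{lower} uses. Condition \eqref{sep} holds with $q=e_1$ and $\eta=\alpha$. Now apply \eqref{final}.
\end{proof}

\section{Minimization of entropy-smooth functions}\label{sec:entropy}

Consider all convex differentiable functions $G$ on $\RR^m_{++}$ that satisfy \eqref{smooth}. These are the functions that are $k^{-1}$-smooth relative to the entropy in the sense of \cite{BBT}, \cite{LFN}. Let $\mathcal F(N,m,k)$ be the least value of $G(\la)-\inf_{S_{++}}G$ that can be guaranteed on this class by a deterministic method that evaluates $(G,\nabla G)$ at $N$ points and outputs $\la\in S_{++}$.

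\begin{theorem}
Let $k>0$ and $m\ge24(N+1)$. Then
$$\frac ck\min\Big\{1,\frac1N\ln\Big(1+\frac m{N^2}\Big)\Big\}\le\mathcal F(N,m,k)\le\frac Ck\min\Big\{\frac{\ln m}N,\frac m{N^3}\Big\}.$$
\end{theorem}

\begin{proof}
1) \emph{The upper bound.} Let $\la_0=\one/m$. Then $\KL(q,\la_0)\le1+\ln m$ on $S$. After $N$ evaluations, the Bregman gradient method satisfies $G(\la_N)-G(q)\le\KL(q,\la_0)/(kN)$ for all $q\in S_{++}$ (see \cite{BBT}, \cite{LFN}). This is the first estimate.

For the second, let $\ell=\inf_{S_{++}}G$, and let $p\in S$ be a limit point of a minimizing sequence. Then \eqref{below} holds at every $u\in\RR^m_{++}$. Put $\mu_0=(1+\ln m)/k$ and $g=\nabla G(\la_0)$. Let $w$ minimize $\ip g\la-\mu_0m^{-1}\sum\ln\la_i$ over $S_{++}$. Its optimality condition gives
$$\ip g{w-p}+\frac{\mu_0}m\sum_i\frac{p_i}{w_i}\le\mu_0.$$
From \eqref{smooth} and \eqref{below} at $\la_0$ we have $G(w)-\ell\le\ip g{w-p}+\mu_0$. Hence $E_{\mu_0}(w)\le2\mu_0$.

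Now run stages with $\mu_j=2^{-j}\mu_0$ and output the last center. By Lemma \ref{stage}, any accuracy $\eps\le1/k$ is reached within
$$N_0+C\Big(\frac m{k\eps}\Big)^{1/3},\qquad N_0=Cm^{1/3}\ln(3+\ln m),$$
evaluations. This proves the second estimate for $N\ge2N_0$. If $N<2N_0$, then $N^2\ln m\le Cm$, and the second estimate follows from the first.

2) \emph{The lower bound.} Treat the output as one more query, and play the game of Lemma \ref{game} for $N'=N+1$ rounds. Let
$$G(\la)=k^{-1}\max\Big\{\sum_i\la_i\ln(1+z_i):\ z\in\conv\{a_1,\dots,a_{N'}\}\Big\}.$$
This function is convex and continuous on $\RR^m_+$. A point $\hat z$ of the convex hull is the maximizer for $\la>0$ exactly when it maximizes $\ip{\hat\la}z$ over the hull, where $\hat\la_i=\la_i/(1+\hat z_i)$. The proof of Lemma \ref{Glemma}, with the terms $\ln\Delta$ omitted, gives \eqref{smooth} and $\nabla_iG(\la)=k^{-1}\ln(1+\hat z_i)$.

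At query $t$, put $w_t=\la/\|\la\|_1$ and answer with the maximizer $\hat z$ over $\conv\{a_1,\dots,a_t\}$. As in Theorem \ref{lower}, a positive multiple of $\hat\la$ is a legal move $p_t$. By \eqref{hide}, $\hat z$ remains the maximizer when the later vectors and the origin are added to the hull. So the answers are correct for $G$, and $G\ge0$ at every query, including the output. On the other hand, \eqref{sep} and $\ln(1+t)\le t$ give $\inf_{S_{++}}G\le G(q)\le-\eta/k$. Replacing $N'$ by $N$ in the bound on $\eta$ changes only the constant.
\end{proof}

\section{Concluding Remarks}

A single fixed center does a great deal. It confines the multipliers to a known simplex, converts exterior points into feasible ones, and removes all constants of the problem from the estimates. For $k\ge1$ and in the two ranges of Corollary \ref{maincor}, moving it adds nothing to the worst-case order. This does not exclude gains on particular problems, or near a nondegenerate solution.

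The cubic rate comes from centering the multipliers. The bound $\sum p_i/w_i\le4m$ is the characteristic property of an analytic center, and the certificate \eqref{cert} restores it at every stage with the same constant.

We have not closed the gap in \eqref{main} for $N=m^{1/2-o(1)}$ below $\sqrt m$, where the two sides differ by a factor of at most $O(\ln m)$. The lower bound does not cover $N>m/24$, randomized methods, methods that use derivatives of the data, or individual scaling parameters such as $k/\la_i$. It would also be useful to obtain the rate $m/(kN^3)$ with a simple explicit update in place of the centroids.

\end{document}
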